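# Minimax Limits for Adaptive kNN Classification under Ball-Average Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Lai (2021) bound the excess risk of an adaptive kNN classifier on two families of distributions on $\mathbb R^d$, and describe both bounds as minimax optimal up to logarithms. We determine how far these bounds can be improved.

The first family has margin exponent $\alpha$, density tail exponent $\beta$, a minimal mass property, and second order smoothness of averages over balls. Here their exponent is optimal if and only if $\beta(2\alpha-d)\le2\alpha$. Outside this region, the minimax excess risk with $N$ samples has order $N^{-4/5}$ if $\alpha\le1$, which forces $d=1$. If $\alpha>1$ it is $e^{-\Theta(N)}$, because the assumptions then imply a hard margin.

The second family satisfies margin and probabilistic continuity assumptions. Here their exponent is always optimal. Their factor $\ln^2N$ can be replaced, simultaneously for all parameter values, by a subpolynomial sequence $\lambda_N$ if and only if $\lambda_N/\ln N\to\infty$. The minimax lower bounds require the constants in the assumptions to be sufficiently loose.

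## 1 Introduction

A $k$ nearest neighbor (kNN) vote estimates the average of the regression function $\eta$ over a ball. It is therefore convenient to express smoothness as a bound on the difference between this average and the value of $\eta$ at the center. In (Chaudhuri and Dasgupta 2014), the bound is a power of the mass of the ball. In (Zhao and Lai 2019), it is the squared radius, and the feature density may approach zero. Building on (Balsubramani et al. 2019), Zhao and Lai (2021) increase $k$ until the vote becomes significant. They prove convergence rates for this one classifier in both models, and call the rates nearly minimax optimal without restricting the exponents.

The lower bounds behind these claims cover only part of the parameter range. They place many small bumps of unknown sign in the regression function. Under a strong margin assumption, even one such bump has too much mass. This is why the bound of (Audibert and Tsybakov 2007) needs the product of the margin and smoothness exponents to be at most $d$, and why that of (Zhao and Lai 2019) needs $\beta(2\alpha-d)\le2\alpha$.

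Our main result settles the remaining range for distributions with tails. The minimax exponent is discontinuous at the boundary $\beta(2\alpha-d)=2\alpha$, where it jumps to $4/5$ or to infinity. The reason is that smoothness of ball averages constrains the density as well as $\eta$. We prove that $\eta$ is differentiable and satisfies an approximate conservation law, although the density may be discontinuous and its support irregular. Beyond the boundary, $\eta$ can then take small nonzero values only by crossing zero at linear speed, and such a crossing is excluded when $\alpha>1$. For the other model, we construct distributions showing that no such collapse occurs. The same distributions show that a single logarithm is not enough for adaptation to all parameters.

Exponential rates are known when a hard margin is *assumed* (Audibert and Tsybakov 2007; Chaudhuri and Dasgupta 2014), and nearly exponential rates are known under a Boltzmann margin (Yang, Shafaei, and Lan 2026). We derive a hard margin from a polynomial one. The closest earlier statement is Proposition 3.4 of (Audibert and Tsybakov 2007). For densities bounded away from zero and Lipschitz $\eta$, it rules out sign changes in the interior of the support when $\alpha>1$. That statement does not give a hard margin, and Section 6 shows that our conclusion fails for ordinary smoothness. Concerning adaptation, (Lecué 2006) avoids logarithmic losses for Hölder classes in the classical parameter range, and (Cai and Wei 2021) gives a kNN upper bound with a logarithmic loss.

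Section 2 fixes the setting. Section 3 gives a regularity bound that uses no margin assumption. Sections 4 and 5 treat the two models, Section 6 gives examples, and Section 7 concludes. All proofs are in the appendices.

## 2 The Setting and the Method

We observe $N$ i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. The law $\mu$ of $X$ has a density $f$. Write $\eta(x)=\mathbb E[Y\mid X=x]$ and $\eta(S)=\mathbb E[Y\mid X\in S]$. Open balls $B(x,r)$ are taken in an arbitrary fixed norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The excess risk of a classifier $g$, averaged over the training sample, is
$$R-R^*=\mathbb E\big[|\eta(X)|\,\mathbf 1(g(X)\ne\operatorname{sign}\eta(X))\big].$$

We use the following assumptions, with all constants positive and finite.

- **(a)** $\mu(0<|\eta|<t)\le C_at^\alpha$ for all $t>0$.
- **(b)** $\mu(f<t)\le C_bt^\beta$ for all $t>0$.
- **(c)** $|\eta(B(x,r))-\eta(x)|\le C_cr^2$ for all $r>0$.
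- **(d)** $\mu(B(x,r))\ge C_df(x)r^d$ for all $0<r\le D$.
- **(e)** $|\eta(B(x,r))-\eta(x)|\le L\mu(B(x,r))^\gamma$ for all $r>0$.

Conditions (c)–(e) are required for $x$ in a Borel set $E\subseteq\{f>0\}\cap\operatorname{supp}\mu$ with $\mu(E)=1$. Let $\mathcal T$ be the class of distributions satisfying (a)–(d), and let $\mathcal P$ be the class satisfying (a) and (e). Unnamed positive constants $c,C$ may change between occurrences. They depend only on $d$, the norm and the constants in the assumptions, unless stated otherwise.

Let $\hat\eta_k(x)$ be the mean label of the $k$ nearest neighbors of $x$. For $\lambda\ge1$, the classifier $g_\lambda$ finds the first $k\le N$ with $|\hat\eta_k(x)|>\sqrt{\lambda/k}$ and outputs the sign of $\hat\eta_k(x)$. It guesses if there is no such $k$. The algorithm of (Zhao and Lai 2021), with $k_{max}=N$, is the case $\lambda=\ln^2N$. Their Theorems 3 and 2 give, respectively,
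$$R-R^*=O(N^{-\theta}\ln^CN)\ \text{ on }\mathcal T,\qquad \theta=\min\Big\{\beta,\frac{2\beta(1+\alpha)}{\beta d+2\alpha+4\beta}\Big\},\tag{1}$$
$$R-R^*=O\big((\ln^2N/N)^{\kappa}\big)\ \text{ on }\mathcal P,\qquad \kappa=\frac{\gamma(1+\alpha)}{2\gamma+1}.\tag{2}$$

## 3 General Regularity Bound

Let $A=\mathbb E[UU^\top]$, where $U$ is uniform on $B(0,1)$. This matrix is positive definite.

**Theorem 1.** *Assume (b), (c) and (d) with $\beta>1$. Then the restriction of $\eta$ to $E$ extends to a $C$-Lipschitz function on $\mathbb R^d$, again denoted by $\eta$, with the following properties.*

*(1) For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for $\mu$-almost every $x$ and every $y\in E$,*
$$|\eta(y)-\eta(x)|\le C_\delta\big(|\nabla\eta(x)|\,\|y-x\|+\|y-x\|^{2-\delta}\big).\tag{3}$$

*(2) For every bounded Lipschitz function $\psi$,*
$$\Big|\int f^2\,\nabla\eta^\top A\nabla\psi\,dx\Big|\le2C_c\int f^2|\psi|\,dx.\tag{4}$$

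By (3), a small gradient at one point keeps $\eta$ nearly constant on a whole ball, even across gaps in the support. By (4), the vector field $f^2A\nabla\eta$ has divergence of size at most $2C_cf^2$. Its flux through a level set of $\eta$ therefore changes little from one level to the next.

For smooth positive densities, the operator $f^{-2}\operatorname{div}(f^2\nabla\,\cdot\,)$ is a familiar limit of neighborhood averaging (Hein, Audibert, and von Luxburg 2007). Functions with an exact weighted mean value property are studied in (Bose 1965; Kijowski 2020). In Theorem 1, the density need not be smooth and $\mu$ need not be doubling. The proof compares affine approximations across scales, in the manner of Campanato, using only radii at which the density is well behaved.

## 4 Convergence Rate for Distributions with Tails

We now consider the range
$$\beta(2\alpha-d)>2\alpha.\tag{5}$$
Equivalently, $\beta>1$ and $2\alpha>q$, where
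$$q=\frac{d\beta}{\beta-1}>d.$$
In particular, (5) and $\alpha\le1$ together force $d=1$.

### Structure of the Distributions

**Theorem 2.** *Assume (a)–(d) and (5). There are constants $t_*,c,C>0$, uniform over $\mathcal T$, such that:*

*(1) If $\alpha>1$, then $\mu(0<|\eta|<t_*)=0$.*

*(2) If $\alpha\le1$, then $\mu(0<|\eta|<t)\le Ct$ for all $t>0$, and $f\ge c$ holds $\mu$-almost everywhere on $\{0<|\eta|<t_*\}$.*

The exponent in (1) allows for regions in which $|\eta|$ and $f$ are both small and nonzero. Under (5), such regions cannot exist. In the second case, the margin exponent also improves automatically from $\alpha$ to $1$.

### Minimax Rates

Let $\mathcal R_N=\inf_g\sup_{\mathcal T}(R-R^*)$, where the infimum is over all classifiers.

**Theorem 3.** *Suppose that $C_a,C_b,C_c$ and $1/C_d$ exceed a constant depending only on $d,\alpha,\beta,D$ and the norm. For all sufficiently large $N$:*

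*(1) If $\beta(2\alpha-d)\le2\alpha$, then $cN^{-\theta}\le\mathcal R_N\le CN^{-\theta}\ln^CN$.*

*(2) If (5) holds and $\alpha\le1$, then $cN^{-4/5}\le\mathcal R_N\le CN^{-4/5}$.*

*(3) If (5) holds and $\alpha>1$, then $e^{-CN}\le\mathcal R_N\le e^{-cN}$.*

*The upper bounds hold for all values of the constants. In cases (2) and (3), they are attained by standard kNN with a suitable $k$.*

Case (1) is due to (Zhao and Lai 2019), and we include a short proof for completeness. In case (2), we have $\theta\le2(1+\alpha)/(5+2\alpha/\beta)<4/5$. Hence the exponent in (1) is optimal exactly when (5) fails.

Rearranging shows that (5) fails exactly when $\theta\le(1+\alpha)/(2+\alpha)$. Thus the minimax exponent on $\mathcal T$ is either smaller than $1$ or infinite, although $\theta$ can be arbitrarily large.

The adaptive classifier benefits from Theorem 2 without any modification.

**Theorem 4.** *Assume (5) and let $\lambda=\ln^2N$. Uniformly over $\mathcal T$ and for large $N$, the excess risk of $g_\lambda$ is at most $C(\ln^2N/N)^{4/5}$ if $\alpha\le1$, and at most $3Ne^{-(\ln^2N)/2}$ if $\alpha>1$.*

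So the algorithm of Zhao and Lai has the optimal polynomial exponent throughout Theorem 3, including the range in which the bound (1) does not.

## 5 Convergence Rate under Probabilistic Continuity

Under (e), a large margin exponent causes no collapse.

**Theorem 5.** *Fix $d$ and the norm.*

*(1) For all $\alpha,\gamma>0$, $C_a\ge1$ and $L\ge3\cdot4^\gamma$, we have $\inf_g\sup_{\mathcal P}(R-R^*)\ge cN^{-\kappa}$ for large $N$.*

*(2) Let $1\le\lambda_N=N^{o(1)}$. A single sequence of classifiers satisfying*
$$\sup_{\mathcal P}(R-R^*)=O\big((\lambda_N/N)^\kappa\big)\quad\text{for every }(\alpha,\gamma,C_a,L)\tag{6}$$
*exists if and only if $\lambda_N/\ln N\to\infty$. In that case $g_{\lambda_N}$ is such a sequence. The implied constant in (6) may depend on the class.*

For $\alpha\gamma\le1$, part (1) follows from the usual bump argument. For larger $\alpha\gamma$, we put a tiny noisy cluster between two noiseless clusters with opposite labels. Balls around the tiny cluster collect the two labels at almost equal rates. The vote is then difficult, although almost no mass has small $|\eta|$.

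Part (2) applies the testing argument of (Lepski 1990; Brown and Low 1996) to this example. It shows that $\ln^2N$ in (2) can be lowered to $\ln N\ln\ln N$, for instance, but that no classifier can lower it to $\ln N$ for all classes at once.

## 6 Examples

Table 1 compares (1) with Theorem 3. The first row has the parameters of the one-dimensional triangular example in (Zhao and Lai 2021). It lies exactly at the jump.

**Table 1:** Exponents on $\mathcal T$.

| $d$ | $\alpha$ | $\beta$ | Exponent in (1) | Minimax exponent |
|---|---|---|---|---|
| 1 | 1 | 2 | 2/3 | 2/3 |
| 1 | 1 | 3 | 12/17 | 4/5 |
| 1 | 3/4 | 4 | 28/43 | 4/5 |
| 2 | 2 | 2 | 3/4 | 3/4 |
| 2 | 2 | 3 | 9/11 | $\infty$ |

**Remark 1.** A bounded Hessian cannot replace (c) in Theorem 2. Let $\beta>1$, take $f\propto|x|^{q-d}$ on $\{|x|<1,\ |x_1|>|x|/2\}$, and let $\eta(x)=x_1$. Condition (b) holds because $q/(q-d)=\beta$. Condition (d) holds because, for $r\le D$, a fixed fraction of $B(x,r)$ lies in the support at distance at least $|x|/2$ from the origin. Finally, $\mu(0<|\eta|<t)$ has order $t^q$. Thus (a) holds for every $\alpha\le q$, yet neither conclusion of Theorem 2 holds.

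**Remark 2.** The order $\ln^2N$ in the exponent of Theorem 4 is sharp for $g_\lambda$. If $\eta\equiv1/2$, the classifier errs whenever the first $\lfloor\lambda\rfloor+1$ labels equal $-1$. Its excess risk is therefore at least $4^{-\lambda}/8$. This also shows that the constant $2$ in the factor $e^{-2\ln^2N}$ of Theorem 1 in (Zhao and Lai 2021) must be reduced. No polynomial rate is affected, and our proofs do not use that theorem.

## 7 Conclusion

We have found the minimax exponent for all values of the exponents in both models, provided that the constants are sufficiently loose. For distributions with tails, the bound of Zhao and Lai is sharp up to logarithms exactly when $\beta(2\alpha-d)\le2\alpha$. Elsewhere the rate is $N^{-4/5}$ or exponential. Under probabilistic continuity, only the logarithmic factor can be improved, and we have identified all subpolynomial replacements that work for every class. The results are asymptotic, and we have not optimized the hard margin $t_*$, which may be very small.

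## Appendix A: Proof of Theorem 1

We may assume $D\le1$. Note that $f=0$ Lebesgue-almost everywhere outside $E$.

**Lemma 1.** *For $x\in E$ and $r\le D$, we have $f(x)\le C$ and $\mu(B(x,r))\ge cr^q$.*

*Proof.* The first claim is (d) with $r=D$. For the second, put $m(r)=\mu(B(x,r))$ and $t=(m(r)/2C_b)^{1/\beta}$. By (b), some $y\in E\cap B(x,r)$ has $f(y)\ge t$. Applying (d) at $y$ gives $m(2r)\ge C_dtr^d$.

Since $q=d+q/\beta$, the function $v(r)=m(r)/r^q$ satisfies $v(2r)\ge c_1v(r)^{1/\beta}$ for a constant $c_1\in(0,1]$. Iterating,
$$v(r)\ge c_1^{\beta/(\beta-1)}\,v(2^{-n}r)^{\beta^{-n}}.$$
By (d) at $x$ and $q>d$, we have $v(2^{-n}r)\ge1$ for large $n$. ∎

Fix $x\in E$ and $\varepsilon=\delta/12$. Until the end of the proof of (3), constants may also depend on $\delta$. Put $F(r)=\sup_{E\cap B(x,r)}f$, and define $\Theta$ by $\varepsilon\log_8\Theta=3(q-d)+1$. Call $r\le D$ *good* if $F(8r)\le\Theta F(r)$.

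**Lemma 2.** *For every $s$ below a constant, $[s^{1+2\varepsilon},s^{1+\varepsilon}]$ contains a good radius.*

*Proof.* Lemma 1 gives $F\le C$, and $F(r)\ge cr^{q-d}$ for $r\le D$. Let $n=\lfloor\varepsilon\log_8(1/s)\rfloor$. If none of the radii $8^is^{1+2\varepsilon}$, $0\le i\le n$, is good, then $C\ge c\,\Theta^{n+1}s^{3(q-d)}\ge c/s$. This is false for small $s$. ∎

**Lemma 3.** *Let $r$ be good, and put $a=r^{-1}\sup_{E\cap B(x,8r)}|\eta-\eta(x)|$.*

*(i) Every vector $v$ satisfies $r|v|\le C\sup_{y\in E\cap B(x,2r)}|v\cdot(y-x)|$.*

*(ii) There is a vector $v$ with $|v|\le Ca$ such that, for all $y\in E\cap B(x,2r)$,*
$$|\eta(y)-\eta(x)-v\cdot(y-x)|\le C\big(r^2+a\|y-x\|^2/r\big).$$

*Proof.* Applying (d) at the points of $E\cap B(x,r)$, and using that $r$ is good, gives
$$\mu(B(x,2r))\ge C_dF(r)r^d,\qquad f\le\Theta F(r)\ \text{ a.e. on }B(x,8r).\tag{7}$$
Hence $E\cap B(x,2r)$ has volume at least $C_dr^d/\Theta$. A slab $\{y:|v\cdot(y-x)|\le w\}$ meets $B(x,2r)$ in volume at most $Cr^{d-1}w/|v|$. This proves (i).

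For (ii), let $\phi(z)=(1-\|z\|/6r)_+$. The function $(1-\|z\|)_+=\max(1,\|z\|)-\|z\|$ is a compactly supported difference of convex functions. Therefore the distributional derivatives of $\phi$ of order $j\le2$ are measures of total variation at most $Cr^{d-j}$. Put
$$H=\phi*\big((\eta-\eta(x))f\big),\qquad W=\phi*f,\qquad u=H/W.$$
On $B(x,2r)$, these convolutions involve only values in $B(x,8r)$. Also $\phi(z-y)\ge1/3$ for $y,z\in B(x,2r)$. So (7) gives, almost everywhere on $B(x,2r)$ and for $j\le2$,
$$W\ge cF(r)r^d,\qquad|\nabla^jW|\le CF(r)r^{d-j},\qquad|\nabla^jH|\le CaF(r)r^{d+1-j}.$$
By the quotient rule, $|\nabla u|\le Ca$ on this ball, and $\nabla u$ is Lipschitz there with constant $Ca/r$.

The kernel $\phi$ is a mixture of indicators of balls of radius at most $6r$. Thus $\eta(x)+u(y)$ is a weighted average of the numbers $\eta(B(y,s))$ with $s\le6r$. For $y\in E$, it is within $36C_cr^2$ of $\eta(y)$ by (c). Taylor's formula now gives (ii) with $v=\nabla u(x)$. ∎

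**Proof of (3).** Let $s_0$ be a small constant, fixed below. By Lemma 2, choose good radii
$$r_0\in[s_0^{1+2\varepsilon},s_0^{1+\varepsilon}],\qquad r_{j+1}\in[r_j^{1+2\varepsilon},r_j^{1+\varepsilon}].$$
Put $\rho_j=r_{j+1}/r_j$, $\sigma=1-6\varepsilon\ge1/2$ and $S=\sum_j\rho_j^{1-\sigma}$. As $s_0\to0$, we have $S\to0$ uniformly in these choices. We may therefore assume $\rho_j\le1/4$. Then
$$r_j\le r_{j+1}^{1-2\varepsilon},\qquad r_j^2/r_{j+2}\le r_{j+1}^\sigma,\qquad\sum_{i\ge j}r_{i+1}^\sigma\le2r_{j+1}^\sigma\le1.$$

Let $a_j,v_j$ be given by Lemma 3 at radius $r_j$, and put $e_j=r_{j+1}^\sigma+\rho_ja_j$. Applying Lemma 3(ii) at radius $r_j$ to the points of $B(x,8r_{j+1})$ gives
$$a_{j+1}\le C(|v_j|+e_j).$$
Next subtract the approximations at radii $r_j$ and $r_{j+1}$ on $B(x,2r_{j+2})$, and apply Lemma 3(i) at radius $r_{j+2}$. This gives
$$|v_{j+1}-v_j|\le C(e_j+e_{j+1}).\tag{8}$$
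These constants do not depend on $s_0$. Since $|v_0|\le Ca_0$, summing (8) forward from $0$, or backward from infinity, yields
$$a_{j+1}\le C_1\Big(a_0+\sum_{i\le j}e_i\Big),\qquad a_{j+1}\le C_1\Big(|p|+\sum_{i\ge j}e_i\Big).\tag{9}$$
Here $C_1\ge1$ does not depend on $s_0$, and the second inequality holds once we know that $v_j$ has a limit $p$. Fix $s_0$ so that $C_1S\le1/2$. Then $r_0\ge c$ and $a_0\le2/r_0\le C$.

The first inequality in (9) gives $a_{j+1}\le C_1(a_0+1)+\frac12\max_{i\le j}a_i$. Hence $\sup_ja_j\le C$ and $\sum_je_j\le C$. By (8), $v_j$ converges to a vector $p=p(x)$ with $|p|\le C$.

For $\xi>0$, let $\ell_j=|p|+\xi+r_j^\sigma$ and $M=\sup_ja_j/\ell_j<\infty$. Since $\rho_i\ell_i\le\rho_i^{1-\sigma}\ell_{i+1}$, we have $\sum_{i\ge j}e_i\le(2+MS)\ell_{j+1}$. The second inequality in (9) gives
$$M\le\max\{a_0/r_0^\sigma,\ 3C_1+M/2\}.$$
Thus $M\le C$ independently of $\xi$, and so $a_j\le C(|p|+r_j^\sigma)$.

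Now let $y\in E$ and $s=\|y-x\|$. If $r_{j+1}\le s<r_j$, then Lemma 3(ii) and $r_j\le s^{1-2\varepsilon}$ give
$$|\eta(y)-\eta(x)|\le C(a_js+r_j^2)\le C(|p|s+s^{2-\delta}).$$
For $s\ge r_0$, the final bound follows from $|\eta|\le1$. This proves (3) with $p(x)$ in place of $\nabla\eta(x)$. Taking $\delta=1/2$ shows that $\eta$ is $C$-Lipschitz on $E$, and we fix a Lipschitz extension to $\mathbb R^d$.

It remains to identify $p$. If $r_{j+2}\le s<r_{j+1}$, then Lemma 3(ii) at radius $r_j$ gives
$$|\eta(y)-\eta(x)-p\cdot(y-x)|\le Cs\,(e_j+|v_j-p|)=o(s).$$
If the extension is differentiable at $x$, then Lemma 3(i) along the radii $r_j$ forces $p(x)=\nabla\eta(x)$. By Rademacher's theorem, this covers $\mu$-almost every $x$. ∎

**Proof of (4).** By symmetry in $x$ and $y$,
$$\iint_{\|x-y\|<r}(\eta(y)-\eta(x))(\psi(y)-\psi(x))\,d\mu(y)\,d\mu(x)=2\int\psi(x)\,\mu(B(x,r))\big(\eta(x)-\eta(B(x,r))\big)\,d\mu(x).$$
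Divide by $r^{d+2}\operatorname{vol}B(0,1)$ and use (c). With $U$ uniform on $B(0,1)$, we obtain
$$\Big|\mathbb E\int\frac{\eta(x+rU)-\eta(x)}r\,\frac{\psi(x+rU)-\psi(x)}r\,f(x)f(x+rU)\,dx\Big|\le2C_c\,\mathbb E\int|\psi(x)|f(x)f(x+rU)\,dx.$$
The difference quotients are bounded and converge almost everywhere as $r\to0$. By Lemma 1, $f\in L^2$, so $f(\cdot+rU)\to f$ in $L^2$ uniformly in $U$. Letting $r\to0$ gives (4). ∎

## Appendix B: Proof of Theorem 2

**A lower bound on the gradient.** Choose $\delta\in(0,1)$ with $(2-\delta)\alpha>q$, and put $\tau=2\alpha/q-1>0$. Let $x\in E$ satisfy (3), with $h=|\eta(x)|>0$. For a small constant $c_2\le D$, put
$$s=c_2\min\{h/|\nabla\eta(x)|,\ h^{1/(2-\delta)}\}.$$
By (3), $|\eta-\eta(x)|\le h/2$ on $E\cap B(x,s)$. Lemma 1 and (a) give $cs^q\le C_a(2h)^\alpha$. Since $q/(2-\delta)<\alpha$, the minimum cannot equal its second entry when $h$ is below a constant $t_0$. Therefore
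$$|\nabla\eta|^2\ge c|\eta|^{1-\tau}\qquad\mu\text{-a.e. on }\{0<|\eta|<t_0\}.\tag{10}$$

**Part (1).** Put $G=f^2\nabla\eta^\top A\nabla\eta$ and $V(t)=\int_{\{0<\eta<t\}}f^2$. For $0<\xi<t\le t_0$, let $\chi$ vanish outside $(0,t)$, equal $1$ at $\xi$, and be linear on $[0,\xi]$ and on $[\xi,t]$. Apply (4) with $\psi=\chi(\eta)$. The chain rule applies because $\nabla\eta=0$ almost everywhere on each level set. We get
$$\frac1{t-\xi}\int_{\{\xi<\eta<t\}}G\le\frac1\xi\int_{\{0<\eta<\xi\}}G+2C_cV(t).$$
Since $G\le Cf$, the first term on the right is at most $C\xi^{\alpha-1}$, which tends to zero with $\xi$. Hence
$$\int_{\{0<\eta<t\}}G\le2C_c\,t\,V(t).$$
By (10), $G\ge ct^{1-\tau}f^2$ almost everywhere on $\{t/2\le\eta<t\}$. Consequently,
$$V(t)-V(t/2)\le Ct^\tau V(t).$$
Sum this over $t=2^{-j}t_*$, $j\ge0$, for some $t_*\le t_0$. Since $V(0+)=0$, we obtain $V(t_*)\le Ct_*^\tau V(t_*)$. For a small constant $t_*$, this forces $V(t_*)=0$. The same argument applies to $-\eta$. ∎

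**Part (2).** Here $d=1$. Put $J=f^2\eta'$. By (4), the functional $\psi\mapsto\int J\psi'$ is bounded in the norm of $L^1(f^2dx)$. By duality, $J$ has a Lipschitz version with $|J'|\le Cf^2$ almost everywhere.

Consider the open set $\Omega=\{J\ne0,\ |\eta|<t_0\}$. By (10), it contains $\mu$-almost all of $\{0<|\eta|<t_0\}$. Let $I$ be a component of $\Omega$. Almost everywhere on $I$, we have $f>0$, and $\eta'$ is nonzero with a fixed sign. Thus $\eta$ is strictly monotone on $I$, and (10) gives
$$|(\ln|J|)'|\le\frac C{|\eta'|}\le C|\eta'|\,|\eta|^{\tau-1}\quad\text{a.e. on }I.$$
The integral of the right side over $I$ is at most $C\int_{-t_0}^{t_0}|u|^{\tau-1}du\le C$. So there is a number $J_I>0$ with $J_I\le|J|\le CJ_I$ on $I$.

Since $f^2=|J|/|\eta'|\ge cJ_I$, the interval $I$ is bounded. The function $J$ does not vanish at its endpoints, so $|\eta|=t_0$ at both. Hence $\eta$ maps $I$ onto $(-t_0,t_0)$.

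On the subinterval $I'$ where $t_0/2<\eta<t_0$, we have $c\le|\eta'|\le C$ almost everywhere. Its length is therefore between two constants, and $f^2\le CJ_I$ on it. Lemma 1, applied at a point of $E$ in the middle third of $I'$, gives
$$c\le\mu(I')\le C\sqrt{J_I}.$$
Thus $J_I\ge c$. Since $f$ and $|\eta'|$ are bounded above, both are at least $c$ almost everywhere on $I$. Also $\mu(I)\ge c$, so there are at most $C$ components. Each contributes at most $Ct$ to $\mu(0<|\eta|<t)$ when $t\le t_0$, and the bound is trivial for larger $t$. Take $t_*=t_0$. ∎

## Appendix C: Upper Bounds

For $x\in E$ and $k\le N/4$, define
$$b_k(x)=\sup\{|\eta(B(x,r))-\eta(x)|:\ \mu(B(x,r))\le4k/N\}.$$
The next lemma uses the standard arguments of (Chaudhuri and Dasgupta 2014; Balsubramani et al. 2019; Zhao and Lai 2021).

**Lemma 4.** *Suppose that $\eta(x)\ne0$ and $b_k(x)\le|\eta(x)|/2$. Then standard kNN has the wrong sign at $x$ with probability at most $3e^{-k\eta(x)^2/32}$. If also $k\eta(x)^2>16\lambda$, then $g_\lambda$ has the wrong sign with probability at most $3Ne^{-\lambda/2}$.*

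*Proof.* Let $j\le k$. By the Chernoff bound, the open ball reaching the $(j+1)$-th neighbor has mass above $4j/N$ with probability at most $e^{-j}$. Given its radius, the $j$ samples inside it, taken in random order, are i.i.d. from the distribution conditioned on that ball. Hoeffding's inequality gives
$$\mathrm P\big(|\hat\eta_j(x)-\eta(x)|>|\eta(x)|/2+u\big)\le2e^{-ju^2/2}+e^{-j}.$$
Taking $j=k$ and $u=|\eta(x)|/4$ proves the first claim.

For the second, suppose that $\eta(x)>0$. The rule cannot stop at any $j\le\lambda$. Outside an event of probability $3Ne^{-\lambda/2}$, we have $\hat\eta_j(x)\ge\eta(x)/2-\sqrt{\lambda/j}$ for all $\lambda<j\le k$. The rule then makes no negative decision up to step $k$, and it has made a positive one by that step. ∎

**Theorem 3(1).** Take $\lambda=\ln^2N$. By (c), the bias at $x$ is at most $|\eta(x)|/2$ up to a radius $r=c\sqrt{|\eta(x)|}\le D$. Use the largest integer $k<N\mu(B(x,r))/4$. By (d), Lemma 4 applies to $g_\lambda$ whenever $f(x)|\eta(x)|^{2+d/2}\ge\epsilon$, where $\epsilon=C\lambda/N$. By (a) and (b), the other points contribute at most
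$$C\sum_{h=1,1/2,1/4,\dots}h\min\{h^\alpha,(\epsilon h^{-2-d/2})^\beta\}=O(\epsilon^\theta\ln(1/\epsilon)).$$

**Theorem 3(3) and Theorem 4 with $\alpha>1$.** Lemma 1 and (c) give
$$b_k(x)\le C(k/N)^{2/q}\tag{11}$$
whenever $k/N$ is below a constant. Take $k=\lceil cN\rceil$, with $c$ so small that $b_k\le t_*/2$. By Theorem 2(1), for large $N$ both parts of Lemma 4 apply at $\mu$-almost every point with $\eta\ne0$. This gives both bounds.

**Theorem 3(2) and Theorem 4 with $\alpha\le1$.** Let $\lambda=1$ for standard kNN and $\lambda=\ln^2N$ for the adaptive rule. Put $k=\lceil\lambda^{1/5}N^{4/5}\rceil$ and $h=(\lambda/N)^{2/5}$.

Where $|\eta|\ge t_*$, the conditions of Lemma 4 hold for large $N$ by (11). Where $0<|\eta|<t_*$, Theorem 2(2), (c) and (d) give $b_k\le C(k/N)^2\le Ch$. Since $kh^2\ge\lambda$, the lemma applies $\mu$-almost everywhere on $\{|\eta|\ge Ch\}$.

By the linear margin bound in Theorem 2(2), the remaining points contribute $O(h^2)$. This proves the claim for $g_\lambda$. For standard kNN, the points with $|\eta|\ge Ch$ contribute at most $Ch^2\sum_{j\ge0}4^je^{-4^j/32}=O(N^{-4/5})$.

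**Sufficiency in Theorem 5(2).** By (e), $b_k\le L(4k/N)^\gamma$. Take $k=\lceil N(\lambda_N/N)^{1/(2\gamma+1)}\rceil$ and $h=(\lambda_N/N)^{\gamma/(2\gamma+1)}$. Lemma 4 applies where $|\eta|\ge Ch$. The excess risk is therefore at most $Ch^{1+\alpha}+3Ne^{-\lambda_N/2}$. If $\lambda_N/\ln N\to\infty$, the last term decays faster than every power of $N$. ∎

## Appendix D: Lower Bounds in Theorem 3

We use two standard facts. First, the Kullback–Leibler (KL) divergence between signs with means $u,v\in[-1/2,1/2]$ is at most $\frac43(u-v)^2$. Second, the two error probabilities of any test between laws at divergence $K$ sum to at least $e^{-K}/2$ (Tsybakov 2009, Lemma 2.6).

Suppose that two distributions have the same feature measure on a set of mass $a$. Suppose also that their regression functions have opposite signs and magnitude at least $h$ on this set. By the second fact, the contributions of the set to the two excess risks of any classifier sum to at least
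$$\tfrac12\,ah\,e^{-K},\tag{12}$$
where $K$ is the divergence between the laws of the training samples.

**Case (1).** Consider parameters $t,r,h$ and $w=tr^d$ satisfying
$$h\le\min(r^2,1/2),\qquad w\le t^\beta\le h^\alpha,\qquad Nwh^2\le1,\qquad t\to0.$$
Let $m=n^d$ be the largest $d$-th power with $mw\le t^\beta$. Give density $t$ to each cube $2ri+[0,r]^d$, $i\in\{0,\dots,n-1\}^d$, and let $\eta$ equal $h$ or $-h$ on each of them. Spread the remaining mass uniformly on $[-1-r,-r]^d$, with $\eta=0$ there.

Conditions (a) and (b) follow from the bound on $mw$. A ball of radius below $cr$ meets only one cube, and larger balls have bias at most $2r^2$. This gives (c). For (d), take a ball of radius at most $D$ centered in a small cube. If its radius is below $Cnr$, the small cubes fill a fixed fraction of it. Otherwise the large cube does, and its density exceeds $t$. For centers in the large cube, (d) is clear.

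Averaging (12) over the sign patterns gives $\mathcal R_N\ge cmwh\ge ct^\beta h$. Now choose $h=r^2$, $t^\beta=h^\alpha$ and $Nwh^2=1$. The requirement $w\le t^\beta$ is exactly $\beta(2\alpha-d)\le2\alpha$. This choice gives the second exponent in (1), which is less than $1$ in this range. It therefore suffices when $\beta>1$. When $\beta\le1$, the choice $r=1$, $h=1/2$, $t=1/N$ also gives $\mathcal R_N\ge cN^{-\beta}$.

**Case (2).** Let $X$ be uniform on $[-2,2]$, so that (b) and (d) hold. Let $\eta_0$ be smooth, odd and nondecreasing, equal to $x/8$ on $[-1/2,1/2]$ and to $1/4$ on $[1,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put
$$\eta_\pm(x)=\eta_0(x)\pm r^2\chi(x/r),\qquad r=N^{-1/5}.$$
For large $N$, these functions have slope at least $1/16$ on $[-1/2,1/2]$ and magnitude at least $1/16$ elsewhere. So (a) holds for every $\alpha\le1$.

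Their second derivatives are uniformly bounded. An interval of half-length at most $1/2$, centered in the support, lies either inside the support or in a region where $\eta_\pm$ is constant. This gives (c) for such intervals, and (c) is trivial for longer ones.

The divergence between the samples is at most $CNr^5=C$. On $[-r^2,r^2]$, the two functions have opposite signs and magnitude at least $r^2/2$. By (12), $\mathcal R_N\ge cr^4=cN^{-4/5}$.

**Case (3).** Let $X$ be uniform on the unit cube, with $\eta\equiv1/2$ or $\eta\equiv-1/2$. Both distributions lie in $\mathcal T$, and (12) gives $\mathcal R_N\ge e^{-4N/3}/8$. ∎

## Appendix E: Lower Bounds in Theorem 5

**The example.** Fix a vector $e$ with $\|e\|=1$. Let $Z=U/\|U\|$ with $U$ uniform on $B(e,1/20)$, so that $\|Z-e\|<1/10$. For $a,h,w,\xi\in(0,1/4]$, define two functions on $[0,1]$:
$$\zeta_0\equiv-h,\qquad \zeta_1=h\ \text{ on }[0,w],\qquad\zeta_1=-h\ \text{ on }(w,1].$$
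Generate a sample from the distribution $P_i(a)$, $i=0,1$, as follows.

- With probability $a$, draw $X$ uniformly from the *core* $B(0,\xi)$, and draw $Y$ with mean $\zeta_i(0)$.
- Otherwise draw $T$ uniformly from $[0,1]$, draw $Y$ with mean $\zeta_i(T)$, and set $X=(1+T/10)YZ$ with $Z$ independent.

The feature has a density. The second step produces two *wings*, contained in $B(e,1/5)$ and $B(-e,1/5)$, on which $\eta=1$ and $\eta=-1$ respectively. Each wing has mass at least $1/4$.

**Lemma 5.** *Let $C_a\ge1$, $L\ge3\cdot4^\gamma$, $a\le h^\alpha$ and $40\xi\le a^{1+\gamma}$. Then $P_0(a)\in\mathcal P$. If also $h\le w^\gamma$, then $P_1(a)\in\mathcal P$.*

*Proof.* Condition (a) holds because $|\eta|=h$ on the core and $|\eta|=1$ elsewhere. A ball of radius at most $1/2$, centered in one of the three pieces, meets only that piece and has no bias. A larger ball centered in a wing contains that wing, so (e) holds because $L4^{-\gamma}\ge2$.

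It remains to consider $B=B(x,r)$ with $x$ in the core and $r>1/2$. Let $u$ be $10(r-\xi-1)$ clipped to $[0,1]$. Let $S$ consist of the core and the wing points with $T<u$. Then $S\subseteq B$ and $\mu(B\setminus S)\le20\xi$, so
$$|\eta(B)-\eta(S)|\le40\xi/a\le\mu(B)^\gamma.$$
If $i=0$ or $u\le w$, then $\eta(S)=\eta(x)$. Otherwise $\mu(B)\ge w$, and $|\eta(S)-\eta(x)|\le2h\le2\mu(B)^\gamma$. This proves (e). ∎

**Part (1).** Put $h=N^{-\gamma/(2\gamma+1)}$ and $w=h^{1/\gamma}$, so that $Nwh^2=1$.

If $\alpha\gamma\ge1$, take $a=h^\alpha\le w$ and $\xi$ small. By Lemma 5, both $P_0(a)$ and $P_1(a)$ lie in $\mathcal P$. The divergence between the samples is at most $\frac{16}3Nh^2(a+w)\le32/3$. Applying (12) to the core gives the lower bound $cah=cN^{-\kappa}$.

If $\alpha\gamma<1$, take $\lfloor h^\alpha/w\rfloor$ unit cubes, each with uniform mass $w$ and with $\eta$ equal to $h$ or $-h$. Put the remaining mass on one more unit cube, with $\eta=0$. Separate the cubes so widely that any ball centered in one and meeting another contains the first. Such a ball has mass at least $w$ and bias at most $2w^\gamma$, so (a) and (e) hold. Averaging (12) over the signs gives $cN^{-\kappa}$. ∎

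**Necessity in part (2).** Suppose that (6) holds. Fix an integer $n\ge4$. For a constant $K\ge1$ chosen below, put
$$h=w=(K\lambda_N/N)^{1/3},\qquad P_1=P_1(h^4),\qquad P_0=P_0(h^n),$$
with the same sufficiently small $\xi$ in both. By Lemma 5, $P_1$ lies in the class with $(\alpha,\gamma,C_a,L)=(4,1,1,12)$, and $P_0$ lies in the class with parameters $(n,2,1,48)$.

Let $\pi_i$ be the probability that the classifier trained on $P_i$ predicts $+1$ at an independent uniform point of the core. By (6),
$$h^5(1-\pi_1)\le C(\lambda_N/N)^{5/3},\qquad h^{1+n}\pi_0\le C_n(\lambda_N/N)^{2(1+n)/5},$$
where $C$ does not depend on $n$. We can therefore choose $K$, independently of $n$, so that $\pi_1\ge3/4$ for large $N$. The second inequality gives $\pi_0\le N^{-(1+n)/15+o(1)}$.

Since $Nh^4\to0$, under either distribution the training sample misses the core with probability tending to one. Condition on this event. For large $N$, the conditional prediction probabilities satisfy $\pi_1'\ge1/2$ and $\pi_0'\le2\pi_0$. The conditional laws of the samples do not depend on the core masses, and their divergence is at most $\frac{16}3Nwh^2=\frac{16}3K\lambda_N$. By the data processing inequality,
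$$\frac{16}3K\lambda_N\ge\pi_1'\ln\frac1{\pi_0'}-\ln2\ge\Big(\frac{1+n}{30}-o(1)\Big)\ln N.$$
Since $n$ is arbitrary and $K$ is fixed, $\lambda_N/\ln N\to\infty$. ∎
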